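\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Long-Term Budgets in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization (COCO), a learner facing adversarial costs and constraints seeks small regret and small cumulative constraint violation (CCV). The standard theory assumes that the benchmark satisfies every constraint on every round. We ask only that its $k$ cumulative violations lie in a given convex, downward-closed budget set. By what factor must a no-regret learner overrun this budget? We determine the factor for every budget set, up to constants, over a polynomial range of parameters. It is the best constant in Doob's maximal inequality for the dual norm. For permutation-symmetric budget sets the factor is $\Theta(\log T)$, and a polynomial-time policy attains it. For general budget sets it can be $\Omega(k^{1/3})$, even without costs. The same constructions improve the competitive ratio of online generalized load balancing under symmetric norms from $O(\log^2k)$ to the optimal $O(\log k)$, and disprove a conjecture of Kesselheim, Molinaro and Singla on supermodular approximation of norms.
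\end{abstract}

\section{Introduction}
On each of $T$ rounds of COCO, a learner picks an action and then sees a convex cost and convex constraints. Sinha and Vaze \cite{SV} showed that AdaGrad, driven by an exponential Lyapunov function, has $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV. One strong assumption remains in their theorem: the benchmark never violates a constraint.

This excludes the applications that motivate long-term constraints. An advertiser or a transmitter uses resources on most rounds, and only its total use is limited. The natural benchmark is the best fixed action whose totals lie in a convex budget set. Mannor, Tsitsiklis and Yu \cite{MTY} showed that a learner cannot in general match this benchmark while staying within the budget. What remains to be found is the \emph{price} of a budget set: the smallest factor by which it must be enlarged for no-regret learning to be possible. The price is logarithmic for a scalar budget \cite{SMS}. To our knowledge it was not known for general budget sets, nor was it known whether it is always polylogarithmic.

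Our contributions are as follows.
\begin{enumerate}
\item \textbf{The price of every budget set.} We describe the set by a monotone norm on $\R^k$ and a radius $B$, and define a martingale constant $\Gamma$ of the norm in \eqref{gamma}. We give a policy with
\[
\Reg_T=O(\sqrt T),\qquad \CCV_T\le(\Gamma(1/T)+3)B+O(\sqrt T\log T)
\]
(Theorem \ref{upper}). Conversely, fix $\eta\in(0,1/2)$ and let $k\le T^{\eta/5}$ and $B\le T^{1-\eta}$. Then, for the same norm, even regret $T^{1-\eta}$ forces $\CCV_T=\Omega(\Gamma(1/T)B)$ (Theorem \ref{lower}). The bounds match once $B\ge\sqrt T$.

\item \textbf{The price can be polynomial.} Some budget sets force an overrun of $\Omega(k^{1/3})$, even with zero costs (Theorem \ref{poly}). The price is always $O(\sqrt k\log(kT))$.

\item \textbf{Symmetry makes it logarithmic.} For every norm invariant under permutations of the coordinates, an explicit Lyapunov function gives price $O(\log(kT))$ in polynomial time. With zero costs it gives $O(\log k)$ (Theorem \ref{sym}).

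\item \textbf{Consequences for online algorithms.} Online generalized load balancing has competitive ratio $O(\log k)$ under every symmetric norm, improving the $O(\log^2k)$ of \cite{KMS23}. For general monotone norms, no polylogarithmic ratio is possible, and the approximation conjecture of \cite{KMS24} is false (Appendix \ref{applb}).
\end{enumerate}

\section{Related Work}
Long-term constraints in online convex optimization were studied in \cite{MJY}. For adversarial constraints and a benchmark feasible on every round, \cite{SV} improved the $O(T^{3/4})$ CCV of \cite{Guo}. Later papers use the geometry of the nested feasible sets \cite{BMV,SC}, under the same assumption. The assumption has been relaxed for stochastic constraints \cite{YLL} and for benchmarks feasible on every short window \cite{Lia}.

The closest results concern adversarial budgets. Sarkar, Mukhopadhyay and Sinha \cite{SMS} obtain $O(\sqrt T)$ regret with consumption $O(B\log T)+\tilde O(\sqrt T)$ for a scalar budget, and a matching lower bound. Adversarial bandits with knapsacks \cite{ISSS} respect the budget and lose a logarithmic factor in reward instead. For vector consumption without a separate cost, the ratio $O(\min\{p,\log k\})$ is known for $\ell_p$ norms \cite{KS}, and $O(\log^2k)$ for symmetric norms \cite{KMS23}. Kesselheim, Molinaro and Singla \cite{KMS24} conjectured that every monotone norm has a polylogarithmic approximation by a $p$-supermodular norm with polylogarithmic $p$. This would give polylogarithmic load balancing ratios for all monotone norms. Table \ref{tab} in the Appendix compares the bounds.

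We use several existing ideas. The surrogate costs and the regret decomposition follow \cite{SV}, which builds on \cite{Neely}. Turning a martingale inequality into an online potential is the Burkholder method \cite{FRS}; see also the pathwise Doob inequalities of \cite{Acc}. Coordinatewise maximal inequalities are studied as the Hardy--Littlewood property of Banach lattices \cite{GMT}, and related martingale constants grow exponentially with the depth of iterated $L_p(L_q)$ spaces \cite{Qiu}. Theorem \ref{poly} hashes the halving adversary of \cite{ANR} into few coordinates. The reduction of a symmetric norm to polynomially many ordered norms is from \cite{CS}.

\section{Problem formulation}
The admissible set $\X$ is compact and convex, with Euclidean diameter $D$. The horizon is $T\ge2$. On round $t$ the policy plays $x_t\in\X$. The adversary then reveals a convex cost $f_t$ and $k$ convex constraint functions. Only violations count, so we replace each constraint function by its positive part and collect them in a map $g_t:\X\to\R^k_+$. Write
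\[
a_t=g_t(x_t),\qquad Q(t)=a_1+\dots+a_t .
\]

A norm on $\R^k$ is \emph{monotone} if $|u|\le|v|$ coordinatewise implies $\|u\|\le\|v\|$. Every compact, convex, downward-closed subset of $\R^k_+$ with nonempty interior is the nonnegative part of a ball of such a norm. The policy is given a monotone norm and a budget $B\ge0$. The benchmark set is
\[
\X^\star=\Big\{x\in\X:\ \Big\|\sum_{t=1}^Tg_t(x)\Big\|\le B\Big\},
\]
which we assume is nonempty. With $\Reg_T(x)=\sum_t(f_t(x_t)-f_t(x))$, define
\[
\Reg_T=\sup_{x^\star\in\X^\star}\Reg_T(x^\star),\qquad \CCV_T=\|Q(T)\| .
\]
Let $\|\cdot\|_*$ be the dual norm, which is also monotone, and let $\Y=\{y\in\R_+^k:\|y\|_*\le1\}$. We assume that $f_t$ and $\ip{y}{g_t(\cdot)}$ are $G$-Lipschitz for all $t$ and all $y\in\Y$. The problem of \cite{SV} is the case $k=1$, $B=0$.

\paragraph{Note:} We choose the unit of each coordinate so that $\|e_i\|=1$. Then both $\|\cdot\|$ and $\|\cdot\|_*$ lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

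\section{Optimal Regret and Violation Bounds under a Budget}

\subsection{Overview of the technique}
A Lyapunov policy charges a vector of multipliers $\lambda_t$ for violations. A benchmark that is always feasible pays nothing. A benchmark with a budget may use each resource when its multiplier is highest, and so may pay $B\|\lambda_1\vee\dots\vee\lambda_T\|_*$, where $\vee$ is the coordinatewise maximum. We therefore have to control the running maximum of the multipliers. Doob's inequality does this for martingales, and a minimax argument transfers it to arbitrary inputs. In the other direction, a martingale that is bad for Doob's inequality gives a hard sequence of costs.

\subsection{Preliminaries}
AdaGrad updates $x_{t+1}=\mathcal P_\X(x_t-\eta_t\nabla_t)$. Here $\mathcal P_\X$ is Euclidean projection, $\nabla_t$ is a subgradient of the convex function $\hat f_t$ at $x_t$, and $\eta_t=D/\sqrt{2\sum_{\tau\le t}\|\nabla_\tau\|_2^2}$. It does not move when $\nabla_t=0$.

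\begin{theorem}[{\cite[Theorem 4.14]{Ora}}]\label{ada}
For every sequence of convex functions $\hat f_t$ and every $x\in\X$, AdaGrad satisfies
$\sum_t(\hat f_t(x_t)-\hat f_t(x))\le D\sqrt{2\sum_t\|\nabla_t\|_2^2}$.
\end{theorem}
The bound holds for each sequence, so $\hat f_t$ may depend on $x_t$.

All martingales below have finite length and live on finite probability spaces. Their first value may be random. If $m_1,\dots,m_n$ is a submartingale in $[0,1]$, Doob's inequality says $\Pr(\max_jm_j\ge\theta)\le\E m_n/\theta$. Integrating over $\theta\in[\delta,1]$ gives
\begin{equation}\label{doob}
\E\max_jm_j\le\ln(1/\delta)\,\E m_n+\delta,\qquad 0<\delta<1 .
\end{equation}
The \emph{Doob constant} $\Gamma(\delta)$ of the norm is the least $\alpha\ge0$ such that
\begin{equation}\label{gamma}
\E\|y_1\vee\dots\vee y_n\|_*\le\alpha\,\E\|y_n\|_*+\delta
\quad\text{for all $n$ and all martingales $y_1,\dots,y_n$ in $\Y$.}
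\end{equation}
It is nonincreasing in $\delta$. We abbreviate $y^\vee=y_1\vee\dots\vee y_n$.

\begin{lemma}\label{basic}
For $0<\delta<1$:
\textup{(a)} $\ln(1/\delta)\le\Gamma(\delta)\le k\ln(k/\delta)$;
\textup{(b)} $\Gamma(\delta^2)\le2\Gamma(\delta)+1$.
\end{lemma}
\begin{proof}
(a) Apply \eqref{doob} to each coordinate with $\delta/k$ in place of $\delta$. This gives $\E\|y^\vee\|_1\le\ln(k/\delta)\E\|y_n\|_1+\delta$, which implies the upper bound.

For the lower bound, let $r=\delta^{-1/n}$ and start at $\delta e_1$. On each of $n$ steps, multiply by $r$ with probability $1/r$, and by $0$ otherwise. The expected final norm is $\delta$. The expected maximum is $\delta(1+n(1-1/r))$, which tends to $\delta(1+\ln(1/\delta))$ as $n\to\infty$.

(b) Take a martingale in $\Y$ with filtration $(\mathcal F_j)$. Prepend its mean $y_0$, with $\mathcal F_0$ trivial. Let $m_j=\E[\|y_n\|_*\mid\mathcal F_j]$, so that $m_j\ge\|y_j\|_*$. If $m_0\ge\delta$, then \eqref{gamma} already gives $\E\|y^\vee\|_*\le(\Gamma(\delta)+1)m_0$. Suppose $m_0<\delta$.

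We first refine the filtration so that $m$ cannot exceed $\delta$ before it equals $\delta$. Consider an atom with $m<\delta$ that has children with $m>\delta$. Insert an intermediate signal that is always on for those children, and is on with probability $\theta$, by an independent coin, for the other children. The conditional mean of $m$ given ``on'' exceeds $\delta$ at $\theta=0$ and is below $\delta$ at $\theta=1$. Choose $\theta$ to make it $\delta$. After ``off'', all children have $m\le\delta$. Extend $y$ to the new times by conditional expectation. Its old values are unchanged, so $y^\vee$ can only grow.

Let $\tau$ be the first time that $m=\delta$, or the last time if there is none. The stopped martingale divided by $\delta$ lies in $\Y$, so
\[
\E\Big\|\bigvee_{j\le\tau}y_j\Big\|_*\le\Gamma(\delta)\E\|y_\tau\|_*+\delta^2\le\Gamma(\delta)m_0+\delta^2 .
\]
On $\{m_\tau=\delta\}$, applying \eqref{gamma} conditionally gives $\E[\|\bigvee_{j\ge\tau}y_j\|_*\mid\mathcal F_\tau]\le(\Gamma(\delta)+1)m_\tau$. Since $\E m_\tau=m_0$, the two bounds add up to at most $(2\Gamma(\delta)+1)m_0+\delta^2$.
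\end{proof}

\subsection{Design and Analysis of the Algorithm}
Throughout, let $\rho=GD\sqrt{2T}$ and $b=B+\rho$.

\subsubsection{Surrogate cost functions}
After seeing $a_t$, the policy chooses $\lambda_t\in\R_+^k$ and gives AdaGrad the convex function
\begin{equation}\label{surr}
\hat f_t(x)=Vf_t(x)+\ip{\lambda_t}{g_t(x)},
\end{equation}
where $V>0$ is a parameter. This function is $G(V+\|\lambda_t\|_*)$-Lipschitz, and we use a subgradient of at most that norm.

We summarize the past multipliers by a state $\sigma=(\mu,\nu)\in\R_+^k\times\R_+$. Define
\[
\sigma\vee\lambda=(\mu\vee\lambda,\ \max\{\nu,\|\lambda\|_*\}),\qquad h(\sigma)=B\|\mu\|_*+\rho\nu .
\]
Let $\sigma_0=0$ and $\sigma_t=(\mu_t,\nu_t)=\sigma_{t-1}\vee\lambda_t$.

\subsubsection{The Regret Decomposition Inequality}
By Theorem \ref{ada}, the regret on the surrogate costs is at most $\rho(V+\nu_T)$. For $x^\star\in\X^\star$, the nonnegativity of $g_t$ gives
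\[
\sum_t\ip{\lambda_t}{g_t(x^\star)}\le\Big\langle\mu_T,\sum_tg_t(x^\star)\Big\rangle\le B\|\mu_T\|_* .
\]
Hence, however the multipliers are chosen,
\begin{equation}\label{decomp}
V\,\Reg_T(x^\star)+\sum_{t=1}^T\ip{\lambda_t}{a_t}\le h(\sigma_T)+\rho V\qquad\text{for all }x^\star\in\X^\star .
\end{equation}

\subsubsection{Analysis}
\paragraph{A Lyapunov function from Doob's inequality:}
Let $A=\Gamma(1/T)B+\rho\ln T$. For $y\in\Y$ and $Q\in\R^k_+$ define
\begin{align*}
U(y,\sigma)&=\sup\ \E\big[h(\sigma\vee y_1\vee\dots\vee y_n)-A\|y_n\|_*\big],\\
\Phi(Q,\sigma)&=\sup_{y\in\Y}\big\{\ip yQ+U(y,\sigma)\big\}.
\end{align*}
The first supremum is over all martingales in $\Y$ with mean $y$. Both functions are finite because $\Y$ is bounded. The function $U$ has four properties.
\begin{enumerate}
\item[(i)] \emph{$U$ is concave in $y$.} Pad two martingales to a common length by repeating their last values, and choose between them by a coin revealed at time $1$.
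\item[(ii)] \emph{$\lambda\mapsto U(y,\sigma\vee\lambda)$ is convex and $b$-Lipschitz in $\|\cdot\|_*$ on $\Y$.} This holds on each sample path because $\|\cdot\|_*$ is monotone. Expectations and suprema preserve it.
\item[(iii)] \emph{$U(y,\sigma\vee y)\le U(y,\sigma)$.} Prepend the constant $y$ to a martingale with mean $y$.
\item[(iv)] \emph{$U(y,\sigma)\ge h(\sigma)-A\|y\|_*$ and $U(y,0)\le b/T$.} The first bound uses the constant martingale. For the second, take $\delta=1/T$ and add $B$ times \eqref{gamma} to $\rho$ times \eqref{doob}, the latter for the submartingale $\|y_j\|_*$.
\end{enumerate}
Since $\sup_{y\in\Y}\{\ip yQ-A\|y\|_*\}=(\|Q\|-A)^+$, property (iv) gives
\begin{equation}\label{ends}
\Phi(0,0)\le b/T,\qquad \Phi(Q,\sigma)\ge h(\sigma)+(\|Q\|-A)^+ .
\end{equation}

\begin{algorithm}[t]
\caption{Online policy for COCO with a budget}\label{alg}
\begin{algorithmic}[1]
\STATE Set $V=b/(GDT)$, $Q(0)=0$, $\sigma_0=0$, and pick any $x_1\in\X$.
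\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and observe $f_t,g_t$. Set $a_t=g_t(x_t)$ and $Q(t)=Q(t-1)+a_t$.
\STATE Let $\lambda_t$ minimize $\Phi(Q(t),\sigma_{t-1}\vee\lambda)-\ip{\lambda}{a_t}$ over $\lambda\in\Y$. Set $\sigma_t=\sigma_{t-1}\vee\lambda_t$.
\STATE Obtain $x_{t+1}$ by an AdaGrad step on \eqref{surr}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Bounding the drift:}
We use Fan's minimax theorem \cite{Fan} in the following form. If $F(\lambda,y)$ is continuous and convex in $\lambda$ on a compact convex set, and concave in $y$ on a convex set, then $\min_\lambda\sup_yF=\sup_y\min_\lambda F$. By (i) and (ii), the theorem applies here:
\begin{align*}
\min_{\lambda\in\Y}\big\{\Phi(Q+a,\sigma\vee\lambda)-\ip\lambda a\big\}
&=\sup_{y\in\Y}\min_{\lambda\in\Y}\big\{\ip yQ+\ip{y-\lambda}a+U(y,\sigma\vee\lambda)\big\}\\
&\le\sup_{y\in\Y}\big\{\ip yQ+U(y,\sigma\vee y)\big\}\ \le\ \Phi(Q,\sigma).
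\end{align*}
The first inequality takes $\lambda=y$, and the second is (iii). So Algorithm \ref{alg} satisfies
\[
\Phi(Q(t),\sigma_t)-\Phi(Q(t-1),\sigma_{t-1})\le\ip{\lambda_t}{a_t}.
\]
Sum over $t$ and use \eqref{ends} and \eqref{decomp}. The term $h(\sigma_T)$ cancels, leaving
\begin{equation}\label{key}
V\,\Reg_T(x^\star)+(\|Q(T)\|-A)^+\le b/T+\rho V .
\end{equation}

\paragraph{Bounding the Regret:}
Drop the positive part in \eqref{key} and divide by $V=b/(GDT)$. This gives $\Reg_T(x^\star)\le GD+\rho$.

\paragraph{Bounding the CCV:}
The costs are $G$-Lipschitz, so $V\,\Reg_T(x^\star)\ge-VGDT=-b$. Then \eqref{key} gives $\|Q(T)\|\le A+b(1+1/T+\sqrt{2/T})\le A+3b$. We have proved the following.

\begin{theorem}\label{upper}
For every monotone norm and every $B\ge0$, Algorithm \ref{alg} guarantees, against any adaptive adversary,
\[
\Reg_T\le GD(\sqrt{2T}+1),\qquad
\CCV_T\le(\Gamma(1/T)+3)B+(\ln T+3)GD\sqrt{2T}.
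\]
\end{theorem}

\paragraph{Remarks:}
At $B=0$ these are the rates of \cite{SV}. For $k$ separate budgets, that is, for the $\ell_\infty$ norm, the proof of Lemma \ref{basic}(a) gives $\Gamma(1/T)\le\ln(kT)$. We do not claim that $\Phi$ is efficiently computable for a general norm.

\subsection{A matching lower bound for every norm}
Fix $\eta\in(0,1/2)$, let $k\le T^{\eta/5}$, and take $T$ large in terms of $\eta$. Put
\[
\ell=\lceil\log_2(kT)\rceil,\qquad N=k\ell+1,\qquad L=\lfloor T/N\rfloor,\qquad H=\frac{L}{k\sqrt N}.
\]
Since $N=O(k\log T)$, we have $H\ge3T^{1-3\eta/4}$ for large $T$. Let $\X=([0,1]^k)^N$, with points $x=(x^1,\dots,x^N)$. Take $D=\sqrt{kN}$ and $G=1/D$; other values of $G$ and $D$ follow by scaling. Let $0<B\le T^{1-\eta}$.

Suppose that a possibly randomized policy has $\E\,\Reg_T\le T^{1-\eta}$ and $\E\,\CCV_T\le\alpha B$ on every fixed input. We deduce a Doob inequality.

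\paragraph{Shortening the martingale:}
Let $y_1,\dots,y_n$ be any martingale in $\Y$. Sample it whenever some coordinate first reaches or exceeds one of the levels $2^{-1},\dots,2^{-\ell}$. There are at most $k\ell$ such times. Pad them with the final time. By optional stopping we obtain a martingale $\tilde y_1,\dots,\tilde y_N$ with $\tilde y_N=y_n$. Every coordinate satisfies $y_i^\vee\le2\tilde y_i^\vee+2^{-\ell}$, so
\begin{equation}\label{short}
\|y^\vee\|_*\le2\|\tilde y^\vee\|_*+1/T .
\end{equation}

\paragraph{The input:}
Draw a path of $\tilde y$ in advance. There are $N$ phases of $L$ rounds each, and in phase $j$
\[
f_t(x)=-\frac HL\ip{\tilde y_j}{x^j},\qquad g_t(x)=\frac BL\,x^j .
\]
All functions vanish on any remaining rounds. The Lipschitz conditions hold because $B\le H$, vectors in $\Y$ have Euclidean length at most $\sqrt k$, and $\sqrt kH/L=G$.

\paragraph{The benchmark:}
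Choose $z\ge0$ with $\|z\|\le1$ and $\ip{\tilde y^\vee}z=\|\tilde y^\vee\|_*$. For each $i$, set $x_i^j=z_i\le1$ in one phase $j$ where coordinate $i$ of $\tilde y_j$ is largest, and set $x_i^j=0$ in the other phases. The cumulative violation vector of this action is $Bz$, so the action lies in $\X^\star$. Its total cost is $-H\|\tilde y^\vee\|_*$.

\paragraph{The policy:}
In phase $j$, the action $x_t$ depends only on $\tilde y_1,\dots,\tilde y_j$ and on independent random bits. Hence $\E\ip{\tilde y_j}{x_t^j}=\E\ip{\tilde y_N}{x_t^j}$. The expected total cost is therefore
\[
-\frac HB\,\E\ip{\tilde y_N}{Q(T)}\ \ge\ -H\alpha\,\E\|y_n\|_* ,
\]
where we used the CCV guarantee conditionally on the input.

The regret guarantee now gives $\E\|\tilde y^\vee\|_*\le\alpha\E\|y_n\|_*+T^{1-\eta}/H$. By \eqref{short},
\[
\E\|y^\vee\|_*\le2\alpha\,\E\|y_n\|_*+\delta,\qquad\text{where }\delta=T^{-\eta/4}.
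\]
The martingale was arbitrary, so $\Gamma(\delta)\le2\alpha$. Choose an integer $j$ with $4/\eta\le2^j<8/\eta$. Applying Lemma \ref{basic}(b) $j$ times, and using $\Gamma(\delta)\ge\ln(1/\delta)\ge1$, gives
\[
\Gamma(1/T)\le2^j(\Gamma(\delta)+1)\le\frac{16}{\eta}\Gamma(\delta)\le\frac{32\alpha}{\eta}.
\]

\begin{theorem}\label{lower}
Let $\eta\in(0,1/2)$, $T\ge T_0(\eta)$, $k\le T^{\eta/5}$ and $0<B\le GDT^{1-\eta}$. There is a cube $\X$ of dimension $O(k^2\log T)$ with the following property for every monotone norm on $\R^k$. If a randomized policy has expected regret at most $GDT^{1-\eta}$ on every input, then its worst-case expected CCV is at least $\frac{\eta}{32}\Gamma(1/T)B$. This holds for linear functions and an oblivious adversary.
\end{theorem}

Since $\Gamma(1/T)\ge\ln T$, the second CCV term in Theorem \ref{upper} is $O(\Gamma(1/T)B)$ once $B\ge GD\sqrt T$. Together, the two theorems give the main result.

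\begin{corollary}\label{main}
Under the hypotheses of Theorem \ref{lower}, let $B\ge GD\sqrt T$. For every monotone norm, and every regret target between $GD(\sqrt{2T}+1)$ and $GDT^{1-\eta}$, the minimax CCV, in the worst case over admissible sets, is
\[
\Theta\big(\Gamma(1/T)\,B\big).
\]
The implied constants depend only on $\eta$.
\end{corollary}

\subsection{Budget sets with a polynomial price}\label{secpoly}
Let $n=\lfloor k^{1/3}\rfloor$, and index $n^3$ of the coordinates by $[n]^3$. For every binary string $e$ of length $j\in[n]$ and every $r\in[n]$, draw $\pi(e,r)\in[n]$ uniformly and independently. Let $v_e$ be the indicator vector of the $n$ coordinates $(j,r,\pi(e,r))$, $r\in[n]$. Vectors of strings with different lengths have disjoint supports.

For $\omega\in\{0,1\}^n$, let $\omega|j$ be its prefix of length $j$, and let $\overline{\omega|j}$ be that prefix with its last bit flipped. Define
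\[
y_\omega=\frac1n\sum_{j=1}^nv_{\omega|j},\qquad z_\omega=\sum_{j=1}^nv_{\overline{\omega|j}}.
\]

Fix $\omega$ and $\omega'$. The equality $\omega'|j=\overline{\omega|j}$ can hold only at the first position where they differ. That position contributes $1$ to $\ip{y_{\omega'}}{z_\omega}$. The other positions contribute $X/n$, where $X$ is a sum of at most $n^2$ independent Bernoulli variables of mean $1/n$. Thus
\[
\Pr(X\ge4n)\le16^{-n}\,\E\,2^X\le(e/16)^n .
\]
There are $4^n$ pairs, and $(e/4)^n<1$. So we can fix $\pi$ such that $\ip{y_{\omega'}}{z_\omega}\le5$ for all $\omega,\omega'$. Define the monotone norm
\begin{equation}\label{hard}
\|u\|=\max\Big\{\|u\|_\infty,\ \max_\omega\ip{y_\omega}{|u|}\Big\}.
\end{equation}
It satisfies $\|e_i\|=\|v_e\|=1$ and $\|z_\omega\|\le5$.

Take $\X=[0,1]^n$, zero costs, $L=\lfloor T/n\rfloor$ and $\gamma=B/(5L)$. Draw $\omega$ uniformly at random. There are $n$ phases of $L$ rounds each, followed by zero functions. In phase $j$, with $e=\omega|(j-1)$ and with $x^j$ the $j$th coordinate of $x$, let
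\[
g_t(x)=\gamma\big((1-x^j)v_{e0}+x^jv_{e1}\big).
\]
For $y\in\Y$, both $\ip y{v_{e0}}$ and $\ip y{v_{e1}}$ lie in $[0,1]$. So the Lipschitz condition holds whenever $\gamma\le G$.

The action $x^j=1-\omega_j$ has cumulative violation vector $\gamma Lz_\omega$, whose norm is at most $B$. The policy's actions in phase $j$ are independent of $\omega_j$, so they put expected weight $1/2$ on $v_{\omega|j}$. Since $\ip{y_\omega}{v_{\omega|j}}=1$,
\[
\E\|Q(T)\|\ge\E\ip{y_\omega}{Q(T)}\ge\gamma Ln/2=nB/10 .
\]

\begin{theorem}\label{poly}
Let $n=\lfloor k^{1/3}\rfloor$, $T\ge n$, $\X=[0,1]^n$ and $0<B\le5G\lfloor T/n\rfloor$. Under the norm \eqref{hard}, every randomized policy has
\[
\E\,\CCV_T\ge\frac{\lfloor k^{1/3}\rfloor}{10}\,B
\]
on some fixed input with zero costs and $\X^\star\ne\emptyset$.
\end{theorem}
The budget may be linear in $T$, so an additive $o(T)$ allowance does not remove this factor.

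\subsection{Symmetric budget sets}
A monotone norm is \emph{symmetric} if it is invariant under permutations of the coordinates. Examples include the $\ell_p$, top-$r$, ordered and Orlicz norms. Appendix \ref{appsym} constructs an explicit Lyapunov function for such norms and proves the following.

\begin{theorem}\label{sym}
For every symmetric norm and every $B\ge0$, there is a deterministic policy with
\[
\Reg_T\le2GD\sqrt{2T},\qquad \CCV_T\le96\,(B+GD\sqrt{2T})\ln(96k^4\sqrt T).
\]
If all costs vanish, the logarithm improves to $\ln(64k^4)$. The policy starts with $O(k^2)$ evaluations of the dual norm. Each round then uses $\mathrm{poly}(k)$ elementary operations, one evaluation of $g_t$ and one AdaGrad step.
\end{theorem}
By Lemma \ref{basic}(a), every symmetric budget set therefore has price $\Theta(\log T)$ in the range of Corollary \ref{main}.

The theorem also bounds the price of an arbitrary monotone norm. The John ellipsoid of its unit ball is unique, and hence invariant under sign changes. So some weighted Euclidean norm satisfies $\|u\|_E\le\|u\|\le\sqrt k\|u\|_E$. This norm is symmetric after a change of units, and the budget and Lipschitz assumptions remain true for it. Theorem \ref{sym} then gives $\CCV_T=O(\sqrt k\,b\log(kT))$.

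\section{Conclusion}
When the benchmark only has to respect a long-term budget, the optimal overrun is the Doob constant of the budget set, up to constant factors in the range of Corollary \ref{main}. Gradient descent on Lyapunov-weighted surrogate costs attains it for every such set. The price is logarithmic for symmetric sets and can be polynomial in general. Two questions are left open. We have placed the worst-case exponent of $k$ between $1/3$ and $1/2$ without determining it. We also do not know whether the optimal price of a general norm can be attained efficiently.

\appendix
\section{Appendix}
\begin{table}[ht]
\centering\small
\caption{Overrun factors under adversarial constraints. Additive terms sublinear in $T$ are omitted. The $\Theta$ bounds of this paper refer to the range of Corollary \ref{main}.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Budget set & Regret & Overrun factor\\
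\midrule
\cite{SV} & $B=0$ & $O(\sqrt T)$ & additive term only\\
\cite{SMS} & scalar & $O(\sqrt T)$ & $\Theta(\log T)$\\
\cite{KS} & $\ell_p$ norm & no costs & $O(\min\{p,\log k\})$\\
\cite{KMS23} & symmetric norm & no costs & $O(\log^2k)$\\
\midrule
Corollary \ref{main} & every monotone norm & $O(\sqrt T)$ & $\Theta(\Gamma(1/T))$\\
Theorem \ref{sym} & symmetric norm & $O(\sqrt T)$ & $\Theta(\log T)$\\
Theorem \ref{sym} & symmetric norm & no costs & $O(\log k)$\\
Theorem \ref{poly} & the norm \eqref{hard} & no costs & $\Omega(k^{1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notes:}
\begin{enumerate}
\item Theorems \ref{upper} and \ref{sym} need neither Slater's condition nor an action with zero consumption. Such an action is standard in bandits with knapsacks \cite{ISSS}.
\item In the input of Theorem \ref{lower}, the action $0$ violates no constraint. The overrun there comes entirely from having to compete with actions that use their budget.
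\end{enumerate}

\section{Analysis with an Explicit Lyapunov Function}\label{appsym}
We prove Theorem \ref{sym}. Let $\ell=\lceil\log_2k\rceil$, and write $z^\downarrow$ for the nonincreasing rearrangement of $z\in\R_+^k$.

\paragraph{Reduction to ordered norms:}
Let $\W$ consist of the nonzero, nonincreasing vectors $w\in\Y$ that take values in $\{0,2^{-\ell},\dots,2^{-1},1\}$ and are constant on each block $\{2^m,\dots,2^{m+1}-1\}\cap[k]$. There are at most $\binom{2\ell+2}{\ell+1}\le16k^2$ candidates, so $M:=|\W|\le16k^2$. Note that $e_1\in\W$. For $z\ge0$,
\begin{equation}\label{net}
\max_{w\in\W}\ip w{z^\downarrow}\le\|z\|\le6\max_{w\in\W}\ip w{z^\downarrow}.
\end{equation}
The first inequality follows from symmetry. For the second, choose a nonincreasing $y\in\Y$ with $\|z\|=\ip y{z^\downarrow}$, and set $y_r=0$ for $r>k$. On block $m$, let $w$ be the largest allowed value not exceeding $y_{2^{m+1}-1}$. Then $w\le y$, so $w\in\W\cup\{0\}$. Also $y_{2r-1}\le2w_r+1/k$. Therefore
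\[
\|z\|\le2\sum_{r\le k}y_{2r-1}z_r^\downarrow\le4\ip w{z^\downarrow}+2z_1^\downarrow,
\]
which proves \eqref{net}.

\paragraph{The Lyapunov function:}
Fix $w\in\W$ and put $W(r)=w_1+\dots+w_r$. For $j=0,\dots,\ell$ define
\[
n_j=\max\{r\in[k]:W(r)\le2^jw_1\},\qquad c_j=\frac{2^jw_1}{16b}.
\]
Thus $n_0\ge1$ and $n_\ell=k$. For each $w$, the policy maintains a splitting $Q=u^0+\dots+u^\ell$ into \emph{piles} $u^j\in\R_+^k$. With $v^j=c_ju^j$, let
\[
E_j=1+\frac1{n_j}\sum_{i=1}^k\big(e^{v_i^j}-1\big),\qquad
\Psi_w=\prod_{j=0}^\ell E_j\,e^{\|v^j\|_1/n_j},\qquad
\Psi=\sum_{w\in\W}\Psi_w .
\]
Initially $\Psi=M$. Each $\Psi_w$ is a power series with nonnegative coefficients, so its partial derivatives are nondecreasing in every variable. They are
\begin{equation}\label{partial}
\frac{\partial\Psi_w}{\partial u_i^j}=\frac{c_j}{n_j}\Big(\frac{e^{v_i^j}}{E_j}+1\Big)\Psi_w .
\end{equation}

\begin{lemma}\label{pot}
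For all nonnegative piles, the following hold.
\begin{enumerate}
\item[\textup{(a)}] For each $w$, every $z\in\R_+^k$ has a splitting $z=z^0+\dots+z^\ell$ into nonnegative vectors, independent of the piles, such that
\[
\sum_j\ip{\nabla_{u^j}\Psi_w}{z^j}\le\frac{\|z\|}{4b}\Psi_w .
\]
\item[\textup{(b)}] $\|Q\|\le96\,b\ln(k^2\Psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a nonempty $S\subseteq[k]$, let $j=j(S)$ be least with $|S|\le n_j$. Then $2^jw_1\le2W(|S|)$. Also $\sum_{i\in S}e^{v_i^j}\le|S|+n_j(E_j-1)\le n_jE_j$. By \eqref{partial},
\[
\sum_{i\in S}\frac{\partial\Psi_w}{\partial u_i^j}\le2c_j\Psi_w\le\frac{W(|S|)}{4b}\Psi_w .
\]
Decompose $z=\sum_S\beta_S\mathbf 1_S$ over its nested level sets, with $\beta_S\ge0$, and assign the term of $S$ to $z^{j(S)}$. The claim follows because $\sum_S\beta_SW(|S|)=\ip w{z^\downarrow}\le\|z\|$.

(b) Fix $w$ and $j$, and let $v=(v^j)^\downarrow$. For $r\le n_j$ we have $r(e^{v_r}-1)\le n_j(E_j-1)$, and so $v_r\le\ln E_j+\ln(n_j/r)$. For $r>n_j$ we have $w_r\le W(n_j)/n_j$. Exchanging the order of summation gives $\sum_{r\le n_j}w_r\ln(n_j/r)=\sum_{r<n_j}W(r)\ln(1+1/r)$. Hence
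\[
\ip wv\le W(n_j)\Big(\ln E_j+\frac{\|v\|_1}{n_j}\Big)+\sum_{r<n_j}W(r)\ln\Big(1+\frac1r\Big).
\]
Divide by $c_j$ and sum over $j$. The first terms total at most $16b\ln\Psi_w$. For the second terms, $n_j>r$ implies $2^jw_1\ge W(r)$, so
\[
\sum_{j:\,n_j>r}\frac{W(r)}{2^jw_1}\le2 .
\]
They therefore total at most $32b\sum_{r<k}\ln(1+1/r)=32b\ln k$. The map $z\mapsto\ip w{z^\downarrow}$ is subadditive, so $\ip w{Q^\downarrow}\le16b\ln(k^2\Psi_w)$. Now apply \eqref{net}.
\end{proof}

\paragraph{The policy:}
Let $p_i^w=\min_j\partial\Psi_w/\partial u_i^j$. On round $t$, divide $a_t$ into $k^2$ equal portions and process them in turn. For each $w$, add coordinate $i$ of the portion to a pile that attained $p_i^w$ just before that portion. At the end of the round, set $\lambda_t=2\sum_wp^w$ and take an AdaGrad step on \eqref{surr} with $V=M/\rho$. The updates take $\mathrm{poly}(k)$ operations.

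\paragraph{Bounding the drift:}
For $x^\star\in\X^\star$ we have $\|a_t\|\le\|g_t(x^\star)\|+GD\le b$, so $\|a_t\|_1\le kb$. Also $c_j\le k/(8b)$. Hence, for each $w$, one portion raises the variables $v_i^j$ by at most $1/8$ in total.

By \eqref{partial}, $\partial\ln\Psi_w/\partial v_i^j\le2$. During one portion, therefore, $\Psi_w$ grows by a factor of at most $e^{1/4}$. Each derivative \eqref{partial} grows by a factor of at most $e^{3/8}<2$. So the portion raises $\Psi_w$ by at most $2\ip{p^w}{a_t}/k^2$. The vectors $p^w$ never decrease. Writing $\Psi(t)$ for the value after round $t$, we get
\[
\Psi(t)-\Psi(t-1)\le\ip{\lambda_t}{a_t}.
\]

\paragraph{Bounding the Regret and the CCV:}
The multipliers are nondecreasing, so $h(\sigma_T)=b\|\lambda_T\|_*$. Lemma \ref{pot}(a) gives $\|p^w\|_*\le\Psi_w/(4b)$, and hence $h(\sigma_T)\le\Psi(T)/2$. Now \eqref{decomp} yields
\[
\frac M\rho\,\Reg_T(x^\star)+\frac{\Psi(T)}2\le2M .
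\]
Thus $\Reg_T\le2\rho$. Since $\Reg_T(x^\star)\ge-GDT$, we also get $\Psi(T)\le M(4+\sqrt{2T})\le96k^2\sqrt T$. With zero costs, $\Psi(T)\le4M\le64k^2$. Lemma \ref{pot}(b) completes the proof of Theorem \ref{sym}. \qed

\section{Consequences for Online Load Balancing}\label{applb}
In online generalized load balancing \cite{KMS23}, each job presents a finite set of vectors in $\R_+^k$, and the algorithm must pick one at once. It minimizes the norm of the sum of its choices. Let $\mathrm{OPT}$ be the offline optimum.

We use the greedy argument of \cite{KMS24}. Suppose $F$ is defined on a nonnegative orthant, and $F(u+z)-F(u)$ is nondecreasing in $u$ for every $z\ge0$. Let $0=u_0\le u_1\le\dots\le u_n$ satisfy $F(u_t)\le F(u_{t-1}+z_t)$ for some vectors $z_t\ge0$. With $Z_t=z_1+\dots+z_t$, we have $F(u_t)-F(u_{t-1})\le F(u_n+Z_t)-F(u_n+Z_{t-1})$. Summing gives
\begin{equation}\label{greedy}
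2F(u_n)-F(0)\le F(u_n+Z_n).
\end{equation}

\begin{theorem}
For every symmetric norm on $\R^k$, there is a deterministic $O(\log(2k))$-competitive algorithm for online generalized load balancing. For the norm \eqref{hard}, every algorithm has ratio at least $\lfloor k^{1/3}\rfloor/10$, even if it is randomized or fractional.
\end{theorem}
\begin{proof}
Use $\Psi$ from Appendix \ref{appsym}, where $b$ is now a guess for $\mathrm{OPT}$. For each job, choose the vector and its splittings into piles so as to minimize the new value of $\Psi$.

Suppose $\mathrm{OPT}\le b$. Split the optimal total load as in Lemma \ref{pot}(a), and split each optimal choice coordinatewise in the same proportions. Integrating the inequality of that lemma shows that adding the whole split optimal load multiplies $\Psi$ by at most $e^{1/4}$. So \eqref{greedy} gives $\Psi\le M/(2-e^{1/4})\le2M$. By Lemma \ref{pot}(b), the load has norm $O(b\log(2k))$.

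It remains to find $b$. Give the zero vector to any job that offers it. Initialize $b$ as the smallest norm offered by the first other job. Whenever a job would take $\Psi$ above $2M$, we know that $\mathrm{OPT}>b$. In that case, double $b$, restart with empty piles and retry the job. The final guess is at most $2\,\mathrm{OPT}$, and the bounds for the successive guesses form a geometric series.

For the lower bound, use the construction of Section \ref{secpoly}. Job $j$ offers $v_{e0}$ and $v_{e1}$, where $e=\omega|(j-1)$. Then $\mathrm{OPT}\le5$, while the algorithm's load has expected norm at least $n/2$.
\end{proof}
The logarithmic ratio is already optimal for $\ell_\infty$ \cite{ANR}.

A monotone norm $\mathcal N$ is \emph{$p$-supermodular} if $F=\mathcal N^p$ has the increasing-differences property above. The conjecture of \cite{KMS24} is that, for every monotone norm, the parameters $a$ and $p$ below can both be taken polylogarithmic in $k$.

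\begin{corollary}
Let $\|\cdot\|$ be the norm \eqref{hard}. If a $p$-supermodular norm $\mathcal N$ satisfies $\|u\|\le\mathcal N(u)\le a\|u\|$ on $\R_+^k$, then $ap\ge\lfloor k^{1/3}\rfloor/8$.
\end{corollary}
\begin{proof}
Offer the jobs from the preceding proof to the greedy algorithm for $\mathcal N$, and let the bits of $\omega$ record its choices. Its final load is $u_n=ny_\omega$, so $\mathcal N(u_n)\ge\ip{y_\omega}{u_n}=n$. The rejected vectors sum to $z_\omega$, and $\mathcal N(z_\omega)\le5a$. By \eqref{greedy} and the triangle inequality, $(2^{1/p}-1)\mathcal N(u_n)\le\mathcal N(z_\omega)$. Since $2^{1/p}-1\ge(\ln2)/p$, we obtain $ap\ge n(\ln2)/5\ge n/8$.
\end{proof}

\end{document}
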